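\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}
\title{Fisher Information Loss Exponents for Weak-Signal Detection in Generalized Gaussian Noise over Lossy Binary and Wideband Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor takes $K$ samples of a weak signal in generalized Gaussian noise of shape $\beta$. It reports them by $b$ uses of a binary channel with capacity $C$, positive flipping probabilities and no feedback. We study how fast the best quantizer, with arbitrary cells and codewords, recovers the unquantized Fisher information as $b\to\infty$. For $\beta>1$, the exponent of the loss, normalized by $bC$, is shown to lie between $\kappa e_*$ and $e_*/\kappa^2$. Here $e_*=1/3$ if the sensor knows the waveform, and $e_*=2/(\sqrt K+\sqrt2)^2$ if one quantizer must serve all waveforms and $K\ge2$. The channel constant $\kappa$ equals $4q(1-q)$ for a binary symmetric channel, so the exponent is determined in the very noisy limit. On the energy-limited Gaussian channel of unrestricted bandwidth the bounds coincide. For that channel we determine the modulation--estimation exponent of a uniform parameter for every dimension and every error moment, extending Burnashev's solution for scalar moments of order at least two. Finally, for a known waveform and $1/2<\beta<1$, the exponent $1/3$ persists, on the Gaussian channel and in the very noisy limit, if and only if $\beta\ge7/10$.
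\end{abstract}
{\bf Keywords:} Quantizer design, weak-signal detection, generalized Gaussian noise, joint source--channel coding, error exponent

\section{Introduction}
When many sensors observe a weak signal, the generalized likelihood ratio test (GLRT) and the Rao test are governed by the Fisher information (FI) that reaches the fusion center (FC). Quantizers are therefore designed to maximize the FI. In \cite{Fang}, the zero threshold is shown to be optimal for Gaussian noise and a binary symmetric channel (BSC). In \cite{Ciuonzo}, other symmetric noise densities are treated. In \cite{WZX}, Wang, Zhu and Xu solve the one-bit threshold problem for generalized Gaussian noise (GGN) and an arbitrary binary channel. Their optimal threshold does not depend on the signal waveform.

One bit generally leaves a fixed fraction of the FI unrecovered. The next question is how many bits the lossy channel must carry to recover nearly all of it. For a few bits, thresholds have been optimized by numerical search \cite{Gao,Mao}. As the number of bits grows, the choice of codewords becomes a coding problem. The loss of FI is the mean-squared error of estimating the score \cite{Kassam}, so the problem is one of high-resolution quantization for a noisy channel \cite{HZ}.

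The simplest design is a uniform quantizer followed by an ordinary channel code. This \emph{tandem} design protects the least significant digit as strongly as the most significant one. The main difficulty is to decide whether unequal protection can improve the exponent.

\subsection{Related Work and Main Contributions}
The closest results concern the transmission of a uniformly distributed parameter. For the wideband Gaussian channel, the exponent of the $\nu$th error moment has been studied since the work of Wyner and Ziv \cite{WZ}. Burnashev \cite{B84,B85} proved that the tandem exponent is optimal for a scalar parameter and $\nu\ge2$. His bounds leave a gap for $\nu<2$; see the account in \cite{WM}. For discrete memoryless channels, Merhav \cite{Merhav} bounded the exponent by the smaller of Gallager's function and the zero-rate exponent. For the squared error on a very noisy BSC, this bound exceeds the tandem exponent by a factor of $3/2$ in dimension one and $2$ in dimension two.

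The main contribution of this paper is a converse for every moment and dimension (Theorem \ref{t1}). It meets the tandem exponent on the Gaussian channel, and on binary channels in the very noisy limit. To our knowledge, the gaps just described had remained open. On a fixed binary channel we obtain explicit upper and lower bounds, which do not coincide. Theorem \ref{t2} applies the result to detection in GGN with $\beta>1$. Theorem \ref{t3} treats impulsive noise with a known waveform and locates a transition at $\beta=7/10$.

Several ingredients are classical. Combining a change of measure with a Plotkin bound is the straight-line method of \cite{SGB}. Our channel comparison is the less-noisy argument of \cite{KM,vD}, and the Gaussian calculation uses the likelihood ratio formula of \cite{Kailath}. The idea that a good source--channel code must also work on a worse channel appears in \cite{KOP}. The new step is to move the channel input causally toward its posterior mean. The cost of doing so is proportional to the information released, and hence is bounded by a multiple of the entropy of the digits that remain to be sent.

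\subsection{Organization}
Section \ref{setup} describes the model and relates the FI loss to a distortion. Section \ref{design} states and derives the main results. Section \ref{num} evaluates the bounds, and Section \ref{con} concludes. The propositions are proved in the Appendix.

\section{Problem Setup}\label{setup}
Each sensor observes
\begin{equation}
r_j=h_j\theta+w_j,\qquad j=1,\dots,K,
\end{equation}
where $h\ne0$ is the waveform, and the FC tests $\theta=0$ against $\theta\ne0$. The noise samples are independent with density
\begin{equation}
f(w)=\frac{\alpha\beta}{2\Gamma(1/\beta)}e^{-(\alpha|w|)^\beta}.
\end{equation}
The score vector $S$ has entries $S_j=-f'(w_j)/f(w_j)=\beta\alpha^\beta|w_j|^{\beta-1}\operatorname{sign}w_j$. We assume $\beta>1/2$, so that $I_f=\E S_1^2<\infty$. We exclude $\beta=1$, for which the score is discrete. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

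\subsection{Reporting Channels}
A quantizer is any measurable, possibly randomized, map from the $K$ samples to a codeword. There is no feedback. Two channels are considered, and in both $T$ denotes the total capacity available to the sensor.

\subsubsection{Binary channel}
A codeword is $x\in\{0,1\}^b$. Independently, each $0$ is flipped with probability $q_0>0$ and each $1$ with probability $q_1>0$, where $g=1-q_0-q_1>0$. Let $C$ be the capacity and $T=bC$. Let $v_-$ and $v_+$ be the minimum and maximum of $v(p)=p(1-p)$ on $\mathcal I=[q_0,1-q_1]$, and put
\begin{equation}
\kappa=v_-/v_+ .
\end{equation}
For the BSC, $\kappa=4q(1-q)$. The \emph{very noisy limit} is $\kappa\to1$, taken after $b\to\infty$. It occurs when $g\to0$ with $q_0$ bounded away from $0$ and $1$.

\subsubsection{Gaussian channel}
A codeword is a vector $x$ with $|x|^2\le2T$, in a dimension chosen freely by the designer. The output is $x+z$ with $z$ standard Gaussian. Thus $T$ is the energy limit divided by the one-sided noise spectral density. For this channel we set $\kappa=1$.

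For a positive function $F(T)$, let $\underline E(F)$ and $\overline E(F)$ be the lower and upper limits of $-T^{-1}\ln F(T)$ as $T\to\infty$, with the channel fixed.

\subsection{Fisher Information Loss}
Let $I(h)$ be the FI of the channel output at $\theta=0$. For many independent sensors, the noncentrality parameter of the GLRT and Rao test is $\theta^2$ times the sum of their FIs, as in \cite{WZX}. The relative loss of one sensor is
\begin{equation}\label{loss}
1-\frac{I(h)}{I_f|h|^2}.
\end{equation}
For a \emph{known waveform}, $L(T)$ is the infimum of (\ref{loss}) over quantizers. For a \emph{waveform-blind} sensor, $L(T)$ is the infimum over quantizers of the maximum of (\ref{loss}) over $h$.

For a random vector $V\in\mathbb R^d$ and $\nu>0$, let
\begin{equation}
D_{V,\nu}(T)=\inf\E|V-\hat V|^\nu ,
\end{equation}
where the infimum is over all possibly randomized encoders of $V$ and all decoders.

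\begin{proposition}\label{p1}
For a known waveform, $I_fL=D_{V,2}$ with $V=h^{\rm T}S/|h|$. For a waveform-blind sensor, $D_{V,2}/K\le I_fL\le D_{V,2}$ with $V=S$. In both cases $V$ has a density bounded away from zero on some cube. If $\beta>1$, all moments of $V$ are finite. If $\beta<1$, the waveform is known and $\mu=1/(1-\beta)$, then $\Pr(|V|>x)=O(x^{-\mu})$, and the density of $V$ is at least a positive constant times $x^{-\mu-1}$ for large $x$.
\end{proposition}
\begin{proof}See Appendix \ref{a1}.\end{proof}

\section{Quantizer Design}\label{design}
For $s>0$, define
\begin{equation}\label{etau}
e(s)=\begin{cases}\dfrac{s}{(1+\sqrt s)^2},&s\le1,\\[3mm]\dfrac{s}{2(1+s)},&s\ge1,\end{cases}
\qquad
\tau(s)=\begin{cases}\dfrac1{(1+\sqrt{\kappa s})(1+\kappa\sqrt{\kappa s})},&\kappa s\le1,\\[3mm]\dfrac1{(1+\kappa s)(1+\kappa)},&\kappa s\ge1.\end{cases}
\end{equation}
The following theorems apply to both channels of Section \ref{setup}.

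\begin{theorem}\label{t1}
Let $V\in\mathbb R^d$, $\nu>0$ and $s=\nu/d$.
\begin{enumerate}
\item[(a)] If all moments of $V$ are finite, then $\underline E(D_{V,\nu})\ge\kappa e(s)$.
\item[(b)] If $V$ has a density bounded away from zero on some cube, then $\overline E(D_{V,\nu})\le s\tau(s)\le e(s)/\kappa^2$.
\end{enumerate}
Under both conditions, the Gaussian channel has $D_{V,\nu}(T)=\exp\{-e(\nu/d)T+o(T)\}$.
\end{theorem}

\begin{theorem}\label{t2}
Let $\beta>1$. Put $s=2$ for a known waveform and $s=2/K$ for a waveform-blind sensor. Then
\begin{equation}\label{main}
\kappa e(s)\le\underline E(L)\le\overline E(L)\le s\tau(s)\le e(s)/\kappa^2 .
\end{equation}
On the Gaussian channel and in the very noisy limit, the exponent is therefore $1/3$ for a known waveform or $K=1$. It is $2/(\sqrt K+\sqrt2)^2$ for a waveform-blind sensor with $K\ge2$.
\end{theorem}

\begin{theorem}\label{t3}
Let the waveform be known.
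\begin{enumerate}
\item[(a)] If $7/10\le\beta<1$, then (\ref{main}) holds with $s=2$.
\item[(b)] If $1/2<\beta<7/10$, there is $\epsilon=\epsilon(\beta)>0$ such that $\overline E(L)\le1/3-\epsilon$ whenever $\kappa\ge1-\epsilon$.
\end{enumerate}
\end{theorem}

Theorem \ref{t2} follows from Theorem \ref{t1} and Proposition \ref{p1}. We first put the two channels in a common form. We then derive the two parts of Theorem \ref{t1}, and finally Theorem \ref{t3}.

\subsection{Geometry of the Codewords}
Represent a codeword by a point $\xi$ of the unit ball. For the Gaussian channel, $\xi=x/\sqrt{2T}$. For the binary channel, $\xi_i=(2x_i-1)/\sqrt b$. Let $W_\xi$ be the output law. In the binary case, extend $W_\xi$ to the convex hull of the codewords by letting the outputs be independent bits with means $q_0+g(1+\sqrt b\,\xi_i)/2$.

The binary divergence is $\kl(p\|p')=\int_{p'}^p(p-u)\,du/v(u)$. Hence
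\begin{equation}\label{kl}
\frac{(p-p')^2}{2v_+}\le\kl(p\|p')\le\frac{(p-p')^2}{2v_-},\qquad p,p'\in\mathcal I .
\end{equation}
Put $T_\pm=bg^2/(8v_\mp)$ for the binary channel and $T_\pm=T$ for the Gaussian channel. The capacity $C$ lies between the average and the maximum of the divergences from the endpoints of $\mathcal I$ to its midpoint. Consequently,
\begin{equation}\label{geo}
T_-\le T\le T_+=T_-/\kappa,\qquad
T_-|\xi-\xi'|^2\le\KL(W_\xi\|W_{\xi'})\le T_+|\xi-\xi'|^2 .
\end{equation}
The divergence bounds also hold coordinate by coordinate. Under $W_\xi$, the variable $\ln(dW_\xi/dW_{\xi'})$ has variance $O(T)$, uniformly in $\xi,\xi'$.

We also need a weaker \emph{reference channel}, with output $Z_\tau$ for $0<\tau<1$. In the binary case, each channel output is erased independently with probability $1-\tau$. In the Gaussian case, $Z_\tau=\sqrt\tau\,x+z$. All divergences are multiplied by $\tau$, and any message $J$ has mutual information
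\begin{equation}\label{cap}
I(J;Z_\tau)\le\tau T .
\end{equation}

\subsection{Tandem Quantizers}
\begin{proposition}\label{p2}
For $R>0$ and $0<\lambda\le1$, there are codes with $e^{RT+o(T)}$ messages and maximal error probability
\[
P_e\le\exp\{-T(\kappa\lambda/(1+\lambda)-\lambda R)+o(T)\}.
\]
\end{proposition}
\begin{proof}See Appendix \ref{a2}.\end{proof}

The construction is the standard one \cite{WZ,HZ}. Fix $\epsilon>0$ and let $A=e^{\epsilon T}$. Divide $[-A,A]^d$ into $e^{RT+o(T)}$ equal cubes, assign all outside points to one of them, and send the index with the code of Proposition \ref{p2}. Reproducing at the center of the decoded cube gives distortion
\[
O\big(A^\nu e^{-sRT+o(T)}+A^\nu P_e+\E[|V|^\nu;|V|>A]\big).
\]
If all moments are finite, the last term decays faster than any exponential in $T$. Choose $R$ so that $sR=\kappa\lambda/(1+\lambda)-\lambda R$, and let $\epsilon\to0$. The resulting exponent is $\kappa s\lambda/((1+\lambda)(s+\lambda))$. At $\lambda=\min\{1,\sqrt s\}$ it equals $\kappa e(s)$, which proves Theorem \ref{t1}(a).

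\subsection{Converse for Arbitrary Quantizers}
Fix $s>0$ and set
\begin{equation}\label{par}
\gamma=\max\Big\{\frac12,\frac1{1+\sqrt{\kappa s}}\Big\},\qquad
\phi=\min\Big\{1,\frac2{1+\kappa s}\Big\}.
\end{equation}
Direct substitution gives
\begin{equation}\label{id}
\frac{(1-\gamma)^2}{\gamma^2}+\frac{1-\phi}{2\phi\gamma^2}=\kappa s,\qquad
\tau(s)=\frac{\phi\gamma^2}{\gamma+(1-\gamma)\kappa},\qquad
\phi\gamma^2=\frac{e(\kappa s)}{\kappa s}.
\end{equation}
Since $e(\cdot)$ is increasing and $\gamma+(1-\gamma)\kappa\ge\kappa$, we have $s\tau(s)\le e(s)/\kappa^2$. From now on, $\tau=\tau(s)$.

The next proposition compares an adaptively weakened binary channel with a fixed one. Write $p(x)=q_0+gx$.

\begin{proposition}\label{p3}
Let $\Lambda$ be a finite-valued random variable, jointly distributed with bits $x_1,\dots,x_n$. Let $Z^n$ be the binary channel outputs for these bits, each erased independently with probability $1-\eta$. For $0<\lambda<1$, let $Y^n$ satisfy
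\[
\Pr(Y_t=1\mid\Lambda,x^n,Y^{t-1})=\lambda p(x_t)+(1-\lambda)\bar p_t ,
\]
where $\bar p_t\in\mathcal I$ is a function of $Y^{t-1}$. If $\eta\ge\lambda^2/(\lambda+(1-\lambda)\kappa)$, then $H(\Lambda|Y^n)\ge H(\Lambda|Z^n)$. If $\eta\le\kappa\lambda^2$, the reverse inequality holds.
\end{proposition}
\begin{proof}See Appendix \ref{a3}.\end{proof}

The central estimate concerns a label attached to the message. If the reference channel leaves the label uncertain, then its error exponent on the actual channel is at most $s$ times the rate of the code.

\begin{proposition}\label{p4}
Fix $\rho,\delta>0$. Let $J$ be uniform on at most $e^{\rho T}$ messages, each assigned a codeword, and let $\Lambda$ be a function of $J$. If $H(\Lambda|Z_\tau)\ge\delta T$, then every decoder of $\Lambda$ from the actual channel output has error probability at least $e^{-s\rho T-o(T)}$. The $o(T)$ term is uniform over codes, labels and decoders.
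\end{proposition}
\begin{proof}See Appendix \ref{a4}.\end{proof}

We apply this to one digit of the source, given all more significant digits. A less significant digit causes a smaller error, but it belongs to a smaller subcode, so Proposition \ref{p4} gives a larger error probability. The two effects cancel in the exponent. The reference channel is the same for all digits, so the chain rule combines them.

\begin{proposition}\label{p5}
Let $V$ be uniform on $[0,1]^d$, $s=\nu/d$ and $0<R<E/s$. Suppose that, along a sequence $T\to\infty$, some encoders and decoders achieve $\E|V-\hat V|^\nu=O(e^{-ET})$. Then there are $e^{RT+o(T)}$ points $y_j\in[0,1]^d$ and codewords $x_j$ with the following property. When $J$ is uniform and $x_J$ is sent, the same decoder satisfies $\E|y_J-\hat V|^\nu=O(e^{-ET})$, and
\begin{equation}\label{dec}
H(J|Z_\tau)=o(T).
\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{a5}.\end{proof}

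Let $V$ satisfy the condition of Theorem \ref{t1}(b), and let $0<E<\overline E(D_{V,\nu})$. Restricting to the cube and rescaling multiplies the distortion by at most a constant. Thus Proposition \ref{p5} applies for every $0<R<E/s$. By (\ref{dec}) and (\ref{cap}),
\[
RT+o(T)=I(J;Z_\tau)\le\tau T .
\]
Hence $E\le s\tau$, which proves Theorem \ref{t1}(b).

\subsection{Impulsive Noise}
Now let $1/2<\beta<1$, $d=1$ and $\nu=s=2$. The score has tail index $\mu=1/(1-\beta)>2$, and $\beta=7/10$ corresponds to $\mu=10/3$.

\subsubsection{$7/10\le\beta<1$}
Theorem \ref{t3}(a) follows from Theorem \ref{t1}(b), Proposition \ref{p1} and the following nonuniform design.

\begin{proposition}\label{p6}
If $V$ is scalar and $\Pr(|V|>x)=O(x^{-10/3})$, then $\underline E(D_{V,2})\ge\kappa/3$.
\end{proposition}
\begin{proof}See Appendix \ref{a6}.\end{proof}

\subsubsection{$1/2<\beta<7/10$}
In this range the FC cannot separate ordinary scores from very large ones reliably enough.

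\begin{proposition}\label{p7}
Consider, along a sequence $T\to\infty$, two codes with $e^{RT+o(T)}$ and $e^{R'T+o(T)}$ equiprobable messages, both satisfying (\ref{dec}). Suppose that a test of which code was used errs with probability $O(e^{-E_1T})$ under the first and $O(e^{-E_2T})$ under the second. Let $0<\lambda<1$ satisfy $\kappa\min\{\lambda,1-\lambda\}^2\ge\tau$, and put $\varrho=2+2\sqrt{1-\kappa R/\tau}$. Then
\[
E_1+R'\le\lambda^2\varrho/\kappa\qquad\text{or}\qquad E_2+R\le(1-\lambda)^2\varrho/\kappa .
\]
\end{proposition}
\begin{proof}See Appendix \ref{a7}.\end{proof}

Since $\mu<10/3$, we can choose $k$ with $\mu-2<k<3-\mu/2$. Fix $t>0$ so small that, with $\lambda=(1+kt)/2$, we have $(\mu-2)t<1/3$, $1-\lambda>1/\sqrt6$ and
\begin{equation}\label{strict}
2\lambda^2<\tfrac12+(3-\tfrac\mu2)t,\qquad 2(1-\lambda)^2<\tfrac12-(\mu-2)t .
\end{equation}
Let $E=1/3-\epsilon$ and $\kappa\ge1-\epsilon$, with $\epsilon>0$ small. Suppose that distortion $e^{-ET}$ is achieved along a sequence $T\to\infty$.

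Put $A=e^{tT}$ and $E'=E-(\mu-2)t>0$. By Proposition \ref{p1}, the same encoder and decoder have distortion $O(e^{-ET})$ for a source uniform on some fixed interval. For a source uniform on $[A,2A]$, they have distortion $O(A^\mu e^{-ET})=O(A^2e^{-E'T})$. Applying Proposition \ref{p5} to these two sources, after rescaling, gives two codes satisfying (\ref{dec}), with any positive rates $R<E/2$ and $R'<E'/2$.

Decide for the second code when $\hat V>A/2$. By Markov's inequality, Proposition \ref{p7} applies with $E_1=E+2t$ and $E_2=E'$. Letting the rates increase to $E/2$ and $E'/2$ gives
\[
\tfrac32E+(3-\tfrac\mu2)t\le\lambda^2\varrho/\kappa
\qquad\text{or}\qquad
\tfrac32E-(\mu-2)t\le(1-\lambda)^2\varrho/\kappa ,
\]
where $\varrho=2+2\sqrt{1-\kappa E/(2\tau)}$. As $\epsilon\to0$, we have $\tau\to1/6$ and $\varrho\to2$. Thus, for small $\epsilon$ depending only on $\mu$, the condition on $\lambda$ holds and both alternatives contradict (\ref{strict}). This proves Theorem \ref{t3}(b).

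\section{Numerical Results}\label{num}
Table \ref{tab} evaluates the bounds for a waveform-blind sensor on a BSC with $\beta>1$. The tandem column uses the random-coding bound with the cutoff rate $R_0=\ln(2/(1+\sqrt\kappa))$ \cite{Gallager} in place of Proposition \ref{p2}. This gives the exponent $sR_0/((1+s)C)$. The earlier upper bound is $\min\{E_0(s),E_{\rm ex}(0)\}/C$ \cite{Merhav}, where $E_0$ is Gallager's function and $E_{\rm ex}(0)=-\frac14\ln\kappa$.

\begin{table}[h]
\centering
\caption{Bounds on the FI loss exponent, in units of $bC$, rounded outward}\label{tab}
\begin{tabular}{|c|ccc|ccc|}
\hline
&\multicolumn{3}{c|}{$K=1$}&\multicolumn{3}{c|}{$K=2$}\\
$q$&tandem&$s\tau(s)$&earlier&tandem&$s\tau(s)$&earlier\\ \hline
$0.30$&$0.345$&$0.406$&$0.530$&$0.259$&$0.295$&$0.519$\\
$0.40$&$0.336$&$0.350$&$0.507$&$0.252$&$0.261$&$0.505$\\
$0.45$&$0.334$&$0.338$&$0.502$&$0.250$&$0.253$&$0.502$\\
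$\to1/2$&$1/3$&$1/3$&$1/2$&$1/4$&$1/4$&$1/2$\\ \hline
\end{tabular}
\end{table}

The improvement is not confined to very noisy channels. As $s\to0$, we have $s\tau(s)=s-(1+\kappa)\sqrt\kappa\,s^{3/2}+O(s^2)$, whereas $E_0(s)/C=s-O(s^2)$. The new bound is therefore the smaller one on every binary channel of Section \ref{setup} once $K$ is large.

\section{Conclusion}\label{con}
For GGN with $\beta>1$, uniform quantization of the score followed by an ordinary channel code attains the best FI loss exponent on the Gaussian channel and in the very noisy limit. In these settings, reducing the loss to a small $\delta$ with a known waveform requires a total capacity of $3\ln(1/\delta)$ nats to first order. This is six times what an error-free link requires. For a known waveform and $1/2<\beta<1$, the same exponent holds precisely when $\beta\ge7/10$. The exact exponent on a fixed binary channel remains open. The method does not cover channels with $q_0q_1=0$.

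\appendix[Proof of Propositions]
\subsection{Proposition \ref{p1}}\label{a1}
The density $f$ is absolutely continuous with $f'\in L^1$. Hence the density of the samples is differentiable in $L^1$ at $\theta=0$, with score $h^{\rm T}S$. Passing it through the quantizer and channel shows that the output $Y$ has score $\E[h^{\rm T}S|Y]$. Therefore
\[
I_f|h|^2-I(h)=\E\big(h^{\rm T}(S-\E[S|Y])\big)^2 .
\]
Under $\theta=0$, a quantizer induces a randomized encoder of $V$. Conversely, every encoder of $V$ defines a quantizer. This gives the first assertion. The second follows because the largest eigenvalue of the error covariance lies between its trace divided by $K$ and its trace.

For $\beta\ne1$, a change of variables shows that $S_1$ has a density that is positive and continuous away from zero. All moments are finite for $\beta>1$. For $\beta<1$ the density is asymptotic to a positive multiple of $|x|^{-\mu-1}$. To pass to $h^{\rm T}S$, choose $j$ with $h_j\ne0$, and choose $B$ such that the sum of the other terms lies in $[-B,B]$ with probability at least $1/2$. Convolution gives the claimed lower bounds for $x\ge B+1$. The upper tail bound is a union bound.\hfill$\blacksquare$

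\subsection{Proposition \ref{p2}}\label{a2}
On the Gaussian channel, $M$ orthogonal codewords have error probability at most $M^\lambda e^{-T\lambda/(1+\lambda)}$ \cite[Sec.~2.5]{VO}.

For the binary channel $W$, let $P$ be the uniform input law. By the constant-composition random-coding theorem \cite[Thm.~10.2]{CK}, codes of rate $r+o(1)$ per channel use attain the maximal-error exponent
\[
\min_{W'}\big[\KL(W'\|W|P)+(I(P,W')-r)^+\big].
\]
Write $a_x=W'(1|x)$ and $c=(a_0+a_1)/2$. The bracket is at least
\[
\tfrac12\sum_{x=0,1}\big[\kl(a_x\|p(x))+\lambda\,\kl(a_x\|c)\big]-\lambda r .
\]
Projecting $a_0,a_1,c$ onto $\mathcal I$ does not increase any of these divergences. After this projection, (\ref{kl}) and minimization over $a_x$ bound the first term below by
\[
\frac{\lambda}{4v_+(1+\lambda)}\sum_{x}(p(x)-c)^2\ge\frac{\lambda g^2}{8v_+(1+\lambda)} .
\]
Multiply by $b$, and use $r=RC$ and $T_-\ge\kappa T$.\hfill$\blacksquare$

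\subsection{Proposition \ref{p3}}\label{a3}
Generate $Y^n$ and $Z^n$ independently given $(\Lambda,x^n)$, and put $G_t=(Y^{t-1},Z_{t+1}^n)$. Replacing one $Z_t$ by $Y_t$ at a time gives
\[
H(\Lambda|Y^n)-H(\Lambda|Z^n)=\sum_{t=1}^n\big[I(\Lambda;Z_t|G_t)-I(\Lambda;Y_t|G_t)\big].
\]
Let $H_2$ be the binary entropy function, and define
\[
\pi_t=\E[p(x_t)|\Lambda,G_t],\qquad
\Psi_t(p)=\eta H_2(p)-H_2(\lambda p+(1-\lambda)\bar p_t).
\]
The $t$th summand equals $\E\big[\Psi_t(\E[\pi_t|G_t])-\Psi_t(\pi_t)\big]$. With $p'=\lambda p+(1-\lambda)\bar p_t$,
\[
\Psi_t''(p)=-\frac{\eta}{v(p)}+\frac{\lambda^2}{v(p')} .
\]
For $p\in\mathcal I$, concavity of $v$ gives $v(p')\ge\lambda v(p)+(1-\lambda)v_-\ge(\lambda+(1-\lambda)\kappa)v(p)$. Under the first condition on $\eta$, the function $\Psi_t$ is therefore concave on $\mathcal I$. Under the second, $\Psi_t''\ge-\eta/v_-+\lambda^2/v_+\ge0$. Jensen's inequality proves both assertions.\hfill$\blacksquare$

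\subsection{Proposition \ref{p4}}\label{a4}
We split the transmission into two phases. The first produces an observation $\mathcal Y$ with true law $P(\cdot|j)$. For the second, there will be a Euclidean seminorm $\|\cdot\|_*$ such that the second-phase laws of $\xi$ and $\xi'$ have divergence at most $T_+\|\xi-\xi'\|_*^2$.

We construct another first-phase law $Q(\cdot|j)$, equivalent to $P(\cdot|j)$. With $J$ still uniform, put
\[
\imath=\ln\frac{Q(J|\mathcal Y)}{Q(J)},\qquad
\ell=\ln\frac{dQ(\cdot|J)}{dP(\cdot|J)}(\mathcal Y).
\]
Steps 1 and 2 give a point $c=c(\mathcal Y)$ and a variable $\Sigma\ge0$ such that, under $Q$,
\begin{subequations}\label{four}
\begin{align}
H_Q(\Lambda|\mathcal Y)&\ge H(\Lambda|Z_\tau)-O(\sqrt T),\label{f1}\\
\imath&\ge\gamma^2T_-\Sigma-\Delta_1,\label{f2}\\
\ell&\le(1-\gamma)^2T_+\Sigma+\Delta_2,\label{f3}\\
T_+\|\xi_J-c\|_*^2&\le\frac{1-\phi}{\phi}T_+\Sigma+\Delta_3,\label{f4}
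\end{align}
\end{subequations}
where $\E_Q\Delta_i^2=O(T)$ uniformly over codes. Steps 3 and 4 deduce the proposition.

\emph{Step 1: the binary channel.}
Let $n=\lceil\phi b\rceil$, and let $\sigma$ be a uniform permutation of the coordinates, independent of $J$. The first phase reveals $\sigma(t)$ and the output $Y_t$ at that coordinate, for $t=1,\dots,n$. The second phase reveals the other outputs. The seminorm $\|\cdot\|_*$ is the Euclidean norm on these other coordinates.

Define $Q$ recursively. Let $m_t$ be the $Q$-posterior mean of the whole vector $\xi_J$ after $t-1$ observations. Draw $Y_t$ from coordinate $\sigma(t)$ of $W_{\gamma\xi_J+(1-\gamma)m_t}$. Put
\[
\Sigma=\sum_{t=1}^n\big(\xi_{J,\sigma(t)}-m_{t,\sigma(t)}\big)^2,\qquad c=\frac1n\sum_{t=1}^nm_t .
\]

Condition on $\sigma$ and apply Proposition \ref{p3} with $\lambda=\gamma$ and $\eta=\tau/\phi$, as (\ref{id}) permits. It bounds $H_Q(\Lambda|\mathcal Y)$ below by the entropy of $\Lambda$ given the true outputs on a uniformly random set of size ${\rm Bin}(n,\eta)$. The variable $Z_\tau$ reveals such a set of size ${\rm Bin}(b,\phi\eta)$. The two sets can be coupled to be nested, with expected size difference $O(\sqrt b)$. Each output carries at most $\ln2$ nats, so (\ref{f1}) follows.

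Given $\sigma(t)$ and the earlier observations, $Y_t$ has the law of coordinate $\sigma(t)$ of $W_{m_t}$. Thus $\imath$ is a sum of $n$ bounded log-likelihood ratios, each comparing the input $\gamma\xi_J+(1-\gamma)m_t$ with $m_t$. Condition also on $J$. By (\ref{geo}), the $t$th term has conditional mean at least $\gamma^2T_-$ times the $t$th term of $\Sigma$. The centered terms are bounded martingale differences, which proves (\ref{f2}). Comparing the same input with $\xi_J$ proves (\ref{f3}).

For (\ref{f4}), let $a_t$ be the average of $(\xi_{J,i}-m_{t,i})^2$ over the coordinates not revealed before step $t$. Each of these squares is at most $4/b$. Given $J$ and the first $t-1$ observations, those coordinates are in uniformly random order. Hence $\Sigma-\sum_ta_t$ is a sum of martingale differences and has second moment at most $16/b$. By the variance formula for sampling without replacement, $\|\xi_J-m_t\|_*^2-(b-n)a_t$ also has second moment at most $16/b$. Convexity and Minkowski's inequality now give
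\[
\|\xi_J-c\|_*^2\le\frac1n\sum_{t=1}^n\|\xi_J-m_t\|_*^2=\frac{b-n}{n}\Sigma+\Delta,\qquad \E_Q\Delta^2=O(1/b).
\]
This implies (\ref{f4}).

\emph{Step 2: the Gaussian channel.}
Realize the output as the endpoint of $Y_t=tx_J+B_t$, $0\le t\le1$, where $B$ is a standard Brownian motion. The phases are $[0,\phi]$ and $[\phi,1]$, and $\|\cdot\|_*^2=(1-\phi)|\cdot|^2$.

Let $X_t=\gamma tx_J+B_t$ and $m_t=\E[\xi_J|X_t]$. The value $X_t$ is sufficient for the path up to time $t$. Since the code is finite, $m_t$ is a bounded Lipschitz function of $X_t$. Define $Q$ by
\[
Y_t=X_t+(1-\gamma)\sqrt{2T}\int_0^tm_u\,du,\qquad t\le\phi .
\]
This integral equation recovers $X$ uniquely and causally from $Y$. Therefore $H_Q(\Lambda|\mathcal Y)=H(\Lambda|X_\phi)=H(\Lambda|Z_\tau)$, since $\tau=\phi\gamma^2$. Put
\[
\Sigma=\int_0^\phi|\xi_J-m_t|^2dt,\qquad c=\frac1\phi\int_0^\phi m_t\,dt,\qquad
\Delta=\sqrt{2T}\int_0^\phi(\xi_J-m_t)^{\rm T}dB_t .
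\]
Given $J$, the process $X$ has drift $\gamma\sqrt{2T}\,\xi_J$. In its own filtration it has drift $\gamma\sqrt{2T}\,m_t$ \cite{Kailath}. Given $J$, the process $Y$ has drift $\sqrt{2T}(\gamma\xi_J+(1-\gamma)m_t)$ under $Q$. Girsanov's theorem gives
\[
\imath=\gamma^2T\Sigma+\gamma\Delta,\qquad \ell=(1-\gamma)^2T\Sigma-(1-\gamma)\Delta .
\]
Moreover, $\E_Q\Delta^2\le8T$ and $|\xi_J-c|^2\le\Sigma/\phi$. This proves (\ref{four}), with constants independent of the dimension.

\emph{Step 3: good messages.}
We always have $\imath\le\rho T$. By (\ref{f2})--(\ref{f4}) and Chebyshev's inequality, with $Q$-probability $1-O(T^{-1/3})$,
\begin{equation}\label{typ}
\ell\le A_1\triangleq\frac{(1-\gamma)^2}{\kappa\gamma^2}\rho T+T^{2/3},\qquad
T_+\|\xi_J-c\|_*^2\le A_2\triangleq\frac{1-\phi}{\kappa\phi\gamma^2}\rho T+T^{2/3}.
\end{equation}
Let $\omega=Q(\Lambda|\mathcal Y)$ be the posterior probability of the true label. There are at most $e^{\rho T}$ labels, so $Q(-\ln\omega>\rho T+u)\le e^{-u}$ for $u\ge0$. With (\ref{f1}), this yields
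\[
\delta T-O(\sqrt T)\le\E_Q[-\ln\omega]\le\delta T/2+\rho T\,Q(\omega\le e^{-\delta T/2})+1 .
\]
Call a message \emph{good} for $\mathcal Y$ if it satisfies (\ref{typ}) and its label has posterior probability at most $e^{-\delta T/2}$. For large $T$, the message $J$ is good with $Q$-probability at least $\delta/(4\rho)$.

\emph{Step 4: the second phase.}
Fix $\mathcal Y$, and let $\epsilon_j$ be the conditional probability of a label error when $J=j$. Take any $k=\lceil T\rceil+1$ good messages with distinct labels. Since
\[
\sum_{i<j}\|\xi_i-\xi_j\|_*^2\le k\sum_j\|\xi_j-c\|_*^2 ,
\]
two of them satisfy $T_+\|\xi_i-\xi_j\|_*^2\le2A_2k/(k-1)$.

The second-phase law of their midpoint has divergence at most $A_2/2+O(1)$ from the law of either one. Under the midpoint law, the decoder misses at least one of the two labels with probability at least $1/2$. The corresponding log-likelihood ratio has variance $O(T)$. For large $T$, it is therefore at most $A_2/2+T^{2/3}$ with probability at least $3/4$. Changing measure gives
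\[
\max\{\epsilon_i,\epsilon_j\}\ge\epsilon_*\triangleq\tfrac14\exp\{-A_2/2-T^{2/3}\}.
\]
This includes the case $\phi=1$, in which the second phase is empty.

It follows that the good messages with $\epsilon_j<\epsilon_*$ have fewer than $k$ distinct labels. Their total posterior probability is at most $ke^{-\delta T/2}$. Consequently,
\[
P(\text{error})=\E_Q[e^{-\ell}\epsilon_J]\ge e^{-A_1}\epsilon_*\Big(\frac{\delta}{4\rho}-ke^{-\delta T/2}\Big).
\]
By the first identity in (\ref{id}), $A_1+A_2/2=s\rho T+o(T)$.\hfill$\blacksquare$

\subsection{Proposition \ref{p5}}\label{a5}
Fix an integer $m$ with $sR(1+1/m)<E$, and let $B=\lfloor e^{RT/(md)}\rfloor$. A message is $J=(\Lambda_1,\dots,\Lambda_m)$, with digits $\Lambda_k\in\{0,\dots,B-1\}^d$. Put
\[
y_J=u+\sum_{k=1}^m2\Lambda_k(2B)^{-k},\qquad u\in[0,(2B)^{-m})^d .
\]
As $u$ varies, these points fill disjoint cubes in $[0,1]^d$ of total volume $2^{-md}$. By averaging, we can fix $u$ and the encoder's randomness so that
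\begin{equation}\label{grid}
\E|y_J-\hat V|^\nu=O(e^{-ET}).
\end{equation}
Two points whose first differing digit is the $k$th are at distance at least $(2B)^{-k}$.

Suppose that (\ref{dec}) fails. By the chain rule, there are $k$ and $\delta>0$ such that, along a subsequence,
\[
H(\Lambda_k|\Lambda_1,\dots,\Lambda_{k-1},Z_\tau)\ge2\delta T .
\]
Given any value of the prefix $(\Lambda_1,\dots,\Lambda_{k-1})$, this entropy is at most $RT$. It is therefore at least $\delta T$ for a fraction at least $\delta/R$ of the prefixes.

The subcode of such a prefix has at most $e^{\rho T}$ messages, where $\rho=R(m-k+1)/m$. Decode $\Lambda_k$ as the digit of the point of this subcode nearest to $\hat V$. An error forces $|y_J-\hat V|\ge(2B)^{-k}/2$. Proposition \ref{p4} gives
\[
\E|y_J-\hat V|^\nu\ge\frac{\delta}{R}\,2^{-\nu}(2B)^{-k\nu}e^{-s\rho T-o(T)}
=\exp\Big\{-sRT\Big(\frac km+\frac{m-k+1}m\Big)+o(T)\Big\}.
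\]
The exponent is $sR(1+1/m)<E$, which contradicts (\ref{grid}).\hfill$\blacksquare$

\subsection{Proposition \ref{p6}}\label{a6}
Use orthogonal codewords on the Gaussian channel and independent uniform codewords on the binary channel. In the first case, the Bhattacharyya coefficient of two codewords is $e^{-T/2}$. In the second, its mean is $((1+z)/2)^b$, where $z$ is the single-letter coefficient. We have $z=\cos\psi$ with $\psi=\int_{\mathcal I}dp/(2\sqrt{v(p)})\ge g/(2\sqrt{v_+})$. Hence
\[
((1+z)/2)^b=\cos^{2b}(\psi/2)\le e^{-b\psi^2/4}\le e^{-T_-/2}.
\]
In both cases the mean coefficient is at most $\zeta=e^{-\kappa T/2}$.

Fix an integer $m\ge1$. Shell $0$ is $\{|V|<1\}$, and shell $k$ is $\{2^{k-1}\le|V|<2^k\}$ for $1\le k\le m$. Divide shell $k$ into $2\lceil2^{2(m-k)/3}\rceil$ equal intervals, reproduced at their midpoints. The set $\{|V|\ge2^m\}$ is one more cell, reproduced at zero. Shell $k$ has probability $O(2^{-10k/3})$. Each shell, and the last cell, therefore contributes $O(2^{-4m/3})$ to the quantization error.

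Let cell $i$ have probability $P_i$ and reproduction point $c_i$. Applying the Cauchy--Schwarz inequality within each shell gives
\[
\sum_i\sqrt{P_i}(1+c_i^2)\le1+\sum_{k=0}^mO\big(4^k\,2^{-5k/3}\,2^{(m-k)/3}\big)=O(m2^{m/3}).
\]
Under maximum a posteriori decoding, the probability of sending $i$ and decoding $j\ne i$ is at most $\sqrt{P_iP_j}$ times their Bhattacharyya coefficient. For some code, the squared error caused by the channel is thus at most
\[
\zeta\sum_{i,j}\sqrt{P_iP_j}(c_i-c_j)^2=O(\zeta m^22^{2m/3}).
\]
Choose $m$ with $4^m$ within a factor of four of $1/\zeta$. The total distortion is $O(T^2\zeta^{2/3})$.\hfill$\blacksquare$

\subsection{Proposition \ref{p7}}\label{a7}
Let $J,J'$ be independent uniform messages, with codewords $\xi_J,\xi'_{J'}$, and put $c=\E\xi_J$. Mutual information is at most the mean divergence from any fixed output law. Using the output law of $c$, together with (\ref{geo}) and (\ref{dec}), we get
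\[
RT+o(T)=I(J;Z_\tau)\le\tau T_+\E|\xi_J-c|^2\le\frac{\tau T}{\kappa}(1-|c|^2).
\]
Hence $\E|\xi_J-\xi'_{J'}|^2\le2+2|c|\le\varrho+o(1)$. Fix $\epsilon>0$. By Markov's inequality, $|\xi_J-\xi'_{J'}|^2\le\varrho+\epsilon$ with probability bounded away from zero.

Under a law $Q$, draw $Y$ from $W_{(1-\lambda)\xi_J+\lambda\xi'_{J'}}$. Then $H_Q(J'|J,Y)=o(T)$. For the binary channel, this follows from the second part of Proposition \ref{p3}, applied conditionally on $J$ with $\eta=\tau$. For the Gaussian channel, it follows by subtracting the known codeword and adding noise, since $\lambda^2\ge\tau$.

Bayes' rule gives
\[
\ln\frac{Q(Y|J)}{W_{\xi_J}(Y)}=\ln\frac{Q(Y|J,J')}{W_{\xi_J}(Y)}+\ln Q(J')-\ln Q(J'|J,Y).
\]
Given $(J,J')$, the first term has mean at most $T_+\lambda^2|\xi_J-\xi'_{J'}|^2$ and variance $O(T)$. The second is $-R'T+o(T)$. The third is nonnegative with mean $o(T)$. The same argument applies with the codes interchanged. Thus, on an event $\mathcal G$ with $Q(\mathcal G)$ bounded away from zero,
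\[
\frac{Q(Y|J)}{W_{\xi_J}(Y)}\le e^{a_1T+o(T)},\qquad
\frac{Q(Y|J')}{W_{\xi'_{J'}}(Y)}\le e^{a_2T+o(T)},
\]
where $a_1=\lambda^2(\varrho+\epsilon)/\kappa-R'$ and $a_2=(1-\lambda)^2(\varrho+\epsilon)/\kappa-R$.

Split $\mathcal G$ according to the decision of the test. On each part, change measure to the code that the test rejects. This gives
\[
Q(\mathcal G)\le e^{(a_1-E_1)T+o(T)}+e^{(a_2-E_2)T+o(T)} .
\]
Therefore $E_1\le a_1$ or $E_2\le a_2$. Let $\epsilon\to0$.\hfill$\blacksquare$

\end{document}
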